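# With a Fitted Variance, the Placement of the Nugget Decides Whether Practical EGO is No-regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient global optimization (EGO) is normally run with a small nugget on the diagonal of the kernel matrix. This practical EGO was recently proved to be no-regret for fixed hyper-parameters. Software, however, refits the process variance by maximum likelihood, and it adds the nugget either to the covariance matrix (an absolute nugget) or to the correlation matrix (a relative nugget). The two conventions are equivalent for a fixed variance. We show that they behave in opposite ways for a fitted one.

With an absolute nugget, the cumulative regret on every Morse objective in the reproducing kernel Hilbert space is at most $\sqrt T$ times a power of $\log T$, for the squared exponential kernel and for sufficiently smooth Matérn kernels. With a relative nugget of any size, there are Morse objectives on which the regret is linear. When both nuggets are present and the kernel is Matérn, the threshold for the relative part is exactly of order $\log^2(t)/t$. We also identify the mechanism: with an absolute nugget, the fitted Matérn variance decays as $(\log t)^{-d/(2\nu+d)+o(1)}$ instead of $1/t$.

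## 1 Introduction

Efficient global optimization (EGO) [4] minimizes an expensive deterministic function. It fits a Gaussian process (GP) to the values seen so far and evaluates the function where the expected improvement (EI) is largest. We consider the problem

$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X=[0,1]^d .$$

The kernel matrix $K_t$ becomes nearly singular as samples cluster, so implementations add a *nugget* to its diagonal. Wang et al. [13] call the resulting algorithm *practical EGO*. They prove that its cumulative regret is sublinear when $f$ belongs to the reproducing kernel Hilbert space (RKHS). Without a nugget, the regret can be linear [7].

The GP in [13] has a fixed process variance $\theta=1$. In applications, $\theta$ is usually refitted by maximum likelihood (ML) after each evaluation. There are then two ways to add the nugget, and both occur among the packages surveyed in [13]. In scikit-learn, it is added to the covariance matrix, giving $\theta K_t+\epsilon I$. In the Surrogate Modeling Toolbox, it is added to the correlation matrix, giving $\theta(K_t+\eta I)$. We call $\epsilon$ an *absolute* nugget and $\eta$ a *relative* nugget. An analysis with fixed $\theta$ cannot tell them apart.

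The existing theory for a fitted variance is discouraging. Without a nugget, the ML variance of an RKHS function decays like $1/t$ [2, 5]. In [2, Theorem 3], Bull extended an example of Locatelli [8] and showed that EGO can then miss the minimum for every kernel of finite smoothness. His counterexample is constant on an open set.

Known remedies change the estimator or the algorithm. In [2], the estimate is multiplied by $t$. In [14], EI is rescaled and the hyper-parameters are constrained. In [1], the function class of an upper confidence bound method is enlarged over time. The recent work [12] treats an upper confidence bound method with ML parameters when $f$ is drawn from the GP. We know of no cumulative regret bound for EI with the ML variance on a deterministic objective.

This raises two questions. *Does practical EGO remain no-regret when its variance is fitted? Does it matter where the nugget is added?* Our contributions are three-fold.

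- First, with an absolute nugget, practical EGO with the ML variance has regret $O(\sqrt T\log^{1+\rho}T)$ on Morse objectives, for every $\rho>d/(2\nu)$. This holds for Matérn kernels with $\nu>\max\{2,d/2\}$ and for the squared exponential (SE) kernel, where $\nu=\infty$. If $\nu>\max\{2,d\}$, the length scale may be refitted too.
- Second, a relative nugget causes linear regret on some Morse objectives, for both kernel families. For Matérn kernels, the failures form a non-meagre set. Next to an absolute nugget, a relative part $\eta_t=o(\log^2(t)/t)$ preserves the no-regret property, whereas $\eta_t\ge c\log^2(t)/t$ destroys it.
- Third, we determine how fast the fitted Matérn variance decays along the algorithm's own samples.

Section 2 defines the algorithm. Section 3 gives the regret bound, and Section 4 treats the placement of the nugget. Section 5 concludes. Complete proofs are in the appendices.

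## 2 Background

### 2.1 Gaussian Process

Let $k_l$ be the SE kernel or the Matérn kernel of smoothness $\nu$, with length scale $l$ and $k_l(x,x)=1$. Denote its RKHS on $\mathcal X$ by $H_l$. After $t$ samples, the exact observations $\mathbf f_t=(f(x_i))_{i\le t}$ are modeled as a centered Gaussian vector with covariance

$$\Sigma_t(\theta)=\theta(K_t+\eta_tI)+\epsilon I .$$

The nuggets $\epsilon\ge0$ and $\eta_t\in[0,1]$ are prescribed and are not both zero. The matrix $K_t$ uses a length scale $l_t\in[l_-,l_+]\subset(0,\infty)$. This may be chosen by any rule, for instance joint ML. The variance is

$$\theta_t\in\operatorname*{argmin}_{\theta\ge\vartheta/\sqrt t}\ \big\{\mathbf f_t^T\Sigma_t(\theta)^{-1}\mathbf f_t+\log\det\Sigma_t(\theta)\big\}.\tag{1}$$

The choice $\vartheta=0$ is unconstrained ML. A choice $\vartheta>0$ is a vanishing floor that excludes the estimate $\theta_t=0$. We treat both.

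Define the *ridge* $\lambda_t=\eta_t+\epsilon/\theta_t$, and let $\mathbf k_t(x)=(k_{l_t}(x_i,x))_{i\le t}$. The posterior mean is $\mu_t$ and the posterior standard deviation is $\sigma_t=\sqrt{\theta_t}\,s_t$, where

$$\mu_t(x)=\mathbf k_t(x)^T(K_t+\lambda_tI)^{-1}\mathbf f_t,\qquad s_t^2(x)=1-\mathbf k_t(x)^T(K_t+\lambda_tI)^{-1}\mathbf k_t(x).$$

### 2.2 Expected Improvement

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(z)=z\Phi(z)+\phi(z)$. With the incumbent $f_t^+=\min_{i\le t}f(x_i)$,

$$EI_t(x)=\sigma_t(x)\,\tau(z_t(x)),\qquad z_t(x)=\frac{f_t^+-\mu_t(x)}{\sigma_t(x)} .$$

**Algorithm 1 (Practical EGO with a fitted variance).** Observe $f$ at $T_0\ge1$ initial points. For $t=T_0,T_0+1,\dots$:

1. Choose $l_t$, and choose $\theta_t$ by (1).
2. Choose $x_{t+1}\in\operatorname{argmax}_{\mathcal X}EI_t$ and observe $f(x_{t+1})$.

Ties are broken by any rule that depends only on the data.

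### 2.3 Additional Background

Let $x^*$ be a minimizer and $f^*=f(x^*)$. The regrets are $r_t=f(x_t)-f^*$ and $R_T=\sum_{t\le T}r_t$. *No-regret* means $R_T=o(T)$. We also use

$$D_t(\lambda)=\operatorname{tr}\big(K_t(K_t+\lambda I)^{-1}\big),\qquad \omega_t=\sqrt{\theta_t\log(1+t/\lambda_t)} .$$

The first quantity is the effective dimension of the samples. The second plays the role of an exploration coefficient for EI (Lemma B.1).

For $f\in C^2(\mathcal X)$, put $F_i(x)=x_i(1-x_i)\,\partial_if(x)$ and $Z=\{x\in\mathcal X:F(x)=0\}$. Thus $Z$ consists of the critical points of $f$ in the interior and on each face of the cube. We call $f$ *Morse* if the Jacobian of $F$ is nonsingular on $Z$. At an interior point, this says that the Hessian is nonsingular. For a Morse function, $Z$ is finite and

$$|F(x)|\ge c\operatorname{dist}(x,Z)\quad\text{on }\mathcal X.\tag{2}$$

For $\nu>2$, the Morse functions are open and dense in $H_l$ (Appendix A).

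The constants $c,C>0$ may change between occurrences. Unless stated otherwise, they may depend on $f$ and on the settings of the algorithm, but not on $t$ or $T$. We write $\asymp$ for two-sided bounds with such constants.

## 3 Regret Bound

### 3.1 Assumptions and Preliminary Results

**Assumption 3.1.** We have $f\in H_{l_+}$, and $B$ bounds $\|f\|_{H_l}$ for all $l\in[l_-,l_+]$. Some initial value lies below the prior mean, that is, $f_{T_0}^+\le-a<0$.

**Assumption 3.2.** Either (i) $l_-=l_+$ and $\nu>\max\{2,d/2\}$, or (ii) $\nu>\max\{2,d\}$.

**Assumption 3.3.** We have $\epsilon>0$ and $t\eta_t=o(\log^2t)$. If $\vartheta=0$, then also $\epsilon\le\epsilon_0$. The constant $\epsilon_0>0$ is fixed in Appendix B and depends only on $a,B,T_0,d,\nu,l_\pm$.

Assumption 3.2 covers the SE kernel in every dimension and the Matérn-5/2 kernel with fixed length scale for $d\le4$. Our starting point is the following consequence of the likelihood equation.

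**Lemma 3.4.** Under Assumptions 3.1 and 3.3, $0<\theta_t\le C$ for all $t\ge T_0$, and

$$\frac1{\theta_t}\asymp\lambda_t\asymp D_t(\lambda_t)+\sqrt{t\eta_t}.$$

*Remark.* Without an absolute nugget, ML divides a squared RKHS norm by the number of samples. With a purely absolute nugget, it divides by the effective dimension, as in MacKay's evidence equation [9]. Our task is to show that the samples of Algorithm 1 have effective dimension $o(\log t)$. Worst-case information gain bounds are too large for this.

### 3.2 Instantaneous Regret Bound

The instantaneous bound in [13] contains the factor $\tau(B)/\tau(-B)$. For a variance $\theta$, this becomes roughly $e^{B^2/(2\theta)}$. We prove a bound that is polynomial in $1/\theta$. Let $\zeta_t=\min\{z_t(x_{t+1}),0\}$ and

$$b_t=\sqrt{\theta_t}\,\frac{\phi(\zeta_t)}{\Phi(\zeta_t)},\qquad w_t=b_ts_t(x_{t+1})+\big(f_t^+-\mu_t(x_{t+1})\big)_+,\qquad W_t=\Big(1+\frac1{b_t}\Big)^2w_t .$$

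**Lemma 3.5.** Let $f$ be Morse and let Assumptions 3.1–3.3 hold. Then

$$\operatorname{dist}(x_{t+1},Z)^2\le CW_t .$$

Moreover, there is $\Delta>0$ such that $r_{t+1}\le CW_t$ whenever $f_t^+\le f^*+\Delta$.

**Proof Sketch for Lemma 3.5.** EI is convex in the posterior mean and standard deviation. Its maximality at $x_{t+1}$ therefore bounds $s_t(y)$ in terms of $\mu_t(y)-\mu_t(x_{t+1})$. We add this bound at two points placed symmetrically about $x_{t+1}$, so that the linear part of $\mu_t$ cancels. This controls both the slope of $\mu_t$ and the error in that slope. Hence the slope of $f$ is small, and (2) applies.

### 3.3 Cumulative Regret Bound

For a horizon $T\ge\max\{T_0,3\}$, define the following, with maxima over $T_0\le t\le T$:

$$\Lambda=\max\{2,\max_t\lambda_t\},\qquad\Omega=1+\max_t\omega_t,\qquad E=\max_t\sqrt{t\eta_t}.$$

In case (i) of Assumption 3.2, let $A=\sqrt\Lambda+\Omega$ and fix $\rho\in(\frac d{2\nu},1)$. In case (ii), let $A=\Lambda+\Omega$ and fix $\rho\in(\frac d{2\nu},\frac12)$.

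**Lemma 3.6.** Let $f$ be Morse and let Assumptions 3.1–3.3 hold. Then

$$\Lambda\le C(\Omega^{2\rho}+E),\qquad \sum_{t=T_0}^{T-1}W_t^2\le C\big(A^{2+2\rho}\Lambda\log T+\Lambda^3\log\Lambda\big).$$

**Proof Sketch for Lemma 3.6.** By Lemma 3.5, a sample with small uncertainty lies close to the finite set $Z$, unless the improvement or the prediction error is large. We approximate the kernel on a mesh that is refined towards $Z$. Because $\nu>2$, this refinement costs only a constant factor in the number of mesh points. We obtain a bound on the effective dimension that is sublinear in $\Lambda$. Lemma 3.4 bounds $\Lambda$ in terms of the effective dimension, and the two inequalities together give the claim.

**Theorem 3.7.** Let $f$ be Morse and let Assumptions 3.1–3.3 hold. Then $\theta_t\log t\to\infty$ and

$$R_T=O\big(\sqrt T\log^{5/2}T\big).$$

If the nugget is purely absolute ($\eta_t\equiv0$), then for every $\rho>d/(2\nu)$,

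$$R_T=O\big(\sqrt T\log^{1+\rho}T\big).$$

*Remark.* Since $\theta_t\log t\to\infty$, the floor in (1) is active only finitely often. For Matérn kernels, the exponent $1/2$ is smaller than the exponent $(\nu+d)/(2\nu+d)$ of [13]. The bound in [13] is uniform over an RKHS ball, however, whereas our constants depend on the Morse function.

## 4 Effect of the Nugget

In this section the length scale is fixed, and we write $k$ and $H$ for the kernel and its RKHS. We first determine the decay of the fitted variance.

**Theorem 4.1.** In the setting of Theorem 3.7, let the kernel be Matérn and let $t\eta_t$ be nondecreasing. Put $\kappa=d/(2\nu+d)$. For every $\kappa'>\kappa$ and all large $T$,

$$c\big(\log^\kappa T+\sqrt{T\eta_T}\big)\le\frac1{\theta_T}\le C\big(\log^{\kappa'}T+\sqrt{T\eta_T}\big).$$

In particular, a purely absolute nugget gives $\theta_T=(\log T)^{-d/(2\nu+d)+o(1)}$.

The variance thus tends to zero, but slowly enough that $\omega_t\to\infty$. A relative part of order $\log^2(t)/t$ is just large enough to keep $\omega_t$ bounded. The next theorem shows that the algorithm then fails.

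**Theorem 4.2.** Let the kernel be Matérn with any $\nu>0$, and fix any initial design. Suppose that one of the following holds:

1. $\epsilon\ge0$, $\vartheta\ge0$ and $\liminf_t t\eta_t/\log^2t>0$;
2. $\epsilon=\vartheta=0$ and $\log(1/\eta_t)=o(t)$.

Let $\mathcal F$ be the set of everywhere negative $f\in H$ on which Algorithm 1 has $r_t\ge1$ for all $t$. Then $\mathcal F$ is non-meagre in $H$ and contains smooth Morse functions.

Case 1 includes every constant relative nugget, however small, and an additional absolute nugget does not repair it. Case 2 shows that shrinking a purely relative nugget at a subexponential rate does not help either. Theorems 3.7 and 4.2 combine into an exact criterion.

**Corollary 4.3.** Let the kernel be Matérn with $\nu>\max\{2,d/2\}$, and let $\epsilon,\vartheta>0$. Suppose that $t\eta_t/\log^2t$ has a limit in $[0,\infty]$. Then Algorithm 1 is no-regret on every Morse function satisfying Assumption 3.1 if and only if this limit is zero.

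The SE kernel is not covered by Bull's counterexample. Its RKHS consists of analytic functions, so a minimum cannot be hidden in a compactly supported bump. A relative nugget traps the algorithm nevertheless.

**Theorem 4.4.** Let the kernel be SE, with $\epsilon=0$, $\eta_t\equiv\eta\in(0,1]$ and $\vartheta\ge0$. For every initial design that contains an interior point, there is a Morse function $f$ satisfying Assumption 3.1 with $r_t\ge1$ for all $t$.

## 5 Conclusions

Once the process variance is fitted, the placement of the nugget determines the long-run behavior of practical EGO. An absolute nugget slows the decay of the ML variance to at most a power of $\log t$ and yields sublinear regret on generic objectives. A relative nugget can trap the algorithm permanently. This gives a theoretical reason to add the nugget to the covariance matrix.

The results are asymptotic, and we report no experiments. They assume a zero prior mean and exact maximization. We do not claim that the smoothness conditions in Assumption 3.2 are optimal. The exact criterion is proved for Matérn kernels and $\vartheta>0$. For $\vartheta=0$, the positive result needs $\epsilon$ to be small in terms of $B$.

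## Appendix A. Background

**Function spaces.** The Matérn RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm. The SE RKHS embeds continuously in every Sobolev space [2, Lemmas 1–3]. Hence $H_l\subset C^\gamma(\mathcal X)$ continuously for $\gamma<\nu$. By the Fourier description of the norm, the SE space contains the product of $k_l(\cdot,x_0)$ with any polynomial.

The spectral density $\hat k_l(\xi)=l^d\hat k_1(l\xi)$ is radially nonincreasing. Put $c_1=(l_+/l_-)^d$. For $l_-\le l'\le l\le l_+$, it follows that

$$c_1k_{l'}-k_l\ \text{ is positive semidefinite},\qquad \|g\|_{H_{l'}}^2\le c_1\|g\|_{H_l}^2.\tag{3}$$

In particular, the embedding constants are uniform in $l$.

**Ridge regression.** Fix a kernel and a ridge $\lambda>0$. Write $k_x=k(\cdot,x)$, $S_t=\sum_{i\le t}k_{x_i}\otimes k_{x_i}$ and $V_t=I+S_t/\lambda$. The Woodbury identity gives $f-\mu_t=V_t^{-1}f$ and $s_t^2(x)=\langle k_x,V_t^{-1}k_x\rangle$. Consequently,

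$$s_t(x)=\sup\Big\{|g(x)|:\ \|g\|^2+\lambda^{-1}\textstyle\sum_{i\le t}g(x_i)^2\le1\Big\},\tag{4}$$

$$|f-\mu_t|\le\|V_t^{-1/2}f\|\,s_t,\qquad \frac{\lambda}{\lambda+t}\le s_t^2\le1,\qquad\|\mu_t\|^2\le\mathbf f_t^T(K_t+\lambda I)^{-1}\mathbf f_t\le\|f\|^2.\tag{5}$$

As in [10],

$$\log\det(I+K_t/\lambda)=\sum_{i=0}^{t-1}\log\big(1+s_i^2(x_{i+1})/\lambda\big).\tag{6}$$

Finally, $1/(1+\lambda)\le D_t(\lambda)\le t/\lambda$. The quantity $D_t(\lambda)$ increases with $t$ and decreases with $\lambda$, while $\lambda D_t(\lambda)$ increases with $\lambda$.

**Lemma A.1.** Let $g$ and $P$ be smooth. Suppose either that $P$ has no zeros in $\mathcal X$, or that $g$ is Morse and $\nabla P$ and $\nabla^2P$ vanish wherever $P$ does. Then $g+P\psi$ is Morse for almost every affine function $\psi$.

*Proof.* Let $f=g+P\psi$. Consider a zero of $F$ in the open face with free coordinates $J$. The Jacobian of $F$ there is block triangular. It is nonsingular exactly when $\nabla^2_{JJ}f$ is nonsingular and $\partial_jf\ne0$ for all $j\notin J$.

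At zeros of $P$, these conditions are inherited from $g$. Where $P\neq0$, the map $\psi\mapsto\nabla f(x)$ is onto $\mathbb R^d$. By parametric transversality [3], for almost every $\psi$, zero is a regular value on this part of the face of $(\partial_if)_{i\in J}$ and of each $(\partial_if)_{i\in J\cup\{j\}}$. The first gives the Hessian condition. The latter maps have more components than variables, so they have no zeros. ∎

For $\nu>2$, the Morse condition $\min_{\mathcal X}(|F|+|\det\nabla F|)>0$ is open in $H_l$. Density follows from Lemma A.1 and the density of smooth functions, with $P=1$ for Matérn kernels and $P=k_{x_0}$ for the SE kernel.

## Appendix B. Preliminary Results

Part (b) of the next lemma adapts the idea in [13] of using the lower bound on $s_t$ that the nugget provides.

**Lemma B.1.** Suppose that $\theta_t>0$.

(a) For all $y$ and $\zeta$, $EI_t(y)\ge(f_t^+-\mu_t(y))\Phi(\zeta)+\sigma_t(y)\phi(\zeta)$, with equality at $\zeta=z_t(y)$.

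(b) If $\mu_t(y)-f_t^+\le\beta s_t(y)$ for some $y$ and some $\beta\ge0$, then $\mu_t(x_{t+1})-f_t^+\le(\beta+\omega_t)s_t(x_{t+1})$.

(c) The hypothesis of (b) holds with $\beta=\beta_t:=\|V_t^{-1/2}f\|\le \|f\|$, and

$$f(x_{t+1})-f_t^+\le(2\beta_t+\omega_t)\,s_t(x_{t+1}).$$

*Proof.* For a standard normal $\xi$, we have $EI_t(y)=\mathbb E(f_t^+-\mu_t(y)-\sigma_t(y)\xi)_+$. Replacing the positive part by multiplication with $\mathbf 1\{\xi\le\zeta\}$ gives (a).

Since $\tau(-u)=\int_0^\infty q\,\phi(q+u)\,dq$, we have $\tau(-u-v)\le e^{-v^2/2}\tau(-u)$ for $u,v\ge0$. Take $u=\beta/\sqrt{\theta_t}$ and $v^2=\log(1+t/\lambda_t)$. By (5) and the maximality of $x_{t+1}$,

$$\tau(z_t(x_{t+1}))\ge s_t(y)\tau(z_t(y))\ge e^{-v^2/2}\tau(-u)\ge\tau(-u-v).$$

As $\tau$ is increasing, (b) follows. For (c), take $y=x^*$ and use (5). ∎

**Lemma B.2.** The following hold for arbitrary samples, ridges and length scales in $[l_-,l_+]$.

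(a) If $n$ of the first $t$ samples satisfy $\|k_{x_i}-k_x\|\le u$, then $s_t(x)\le u+\sqrt{\lambda_t/n}$.

(b) If $\lambda_t\le L$ for all $t<T$, then $\#\{t<T:s_t(x_{t+1})>u\}\le C(1+L)u^{-p}$ for $0<u\le1$. Here $C$ and $p\ge2$ depend only on $d,\nu,l_\pm$.

*Proof.* Any $g$ admissible in (4) has $|g(x_i)|\le\sqrt{\lambda_t/n}$ at one of the $n$ samples. This gives (a).

For (b), we have $\|k_x-k_y\|\le C|x-y|^h$ for some $h>0$. Partition $\mathcal X$ into at most $Cu^{-d/h}$ cells on which this distance is at most $u/2$. By (a), each cell receives at most $1+4L/u^2$ of the counted samples. ∎

**The likelihood equation.** For $\theta_t>0$, let $\mathbf q=(K_t+\lambda_tI)^{-1}\mathbf f_t$ and

$$Q_t=\mathbf q^T(K_t+\eta_tI)\mathbf q,\qquad G_t=\frac{t\eta_t}{\lambda_t}+\Big(1-\frac{\eta_t}{\lambda_t}\Big)D_t(\lambda_t).$$

The derivative of the objective in (1) at $\theta_t$ is $G_t/\theta_t-Q_t/\theta_t^2$. Therefore

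$$Q_t\le\theta_tG_t,\quad\text{with equality unless }\theta_t=\vartheta/\sqrt t.\tag{7}$$

By (5), $\|\mu_t\|^2\le Q_t\le B^2$. Also,

$$\max\{D_t(\lambda_t),\,t\eta_t/\lambda_t\}\le G_t\le D_t(\lambda_t)+t\eta_t/\lambda_t\le2t/\lambda_t.\tag{8}$$

Equality in (7) gives $\theta_t\le B^2(1+\lambda_t)\le B^2(2+\epsilon/\theta_t)$. Hence, in all cases,

$$\theta_t\le2B^2+\epsilon+\vartheta.\tag{9}$$

For $\epsilon>0$, write $\mathcal L_t(\theta)=\mathbf f_t^T\Sigma_t(\theta)^{-1}\mathbf f_t+\log\det(\Sigma_t(\theta)/\epsilon)$. Since $f(x_i)-\mu_t(x_i)=\lambda_t\mathbf q_i$,

$$\mathcal L_t(\theta_t)\ge\frac{\sum_{i\le t}(f(x_i)-\mu_t(x_i))^2}{\theta_t\eta_t+\epsilon}.\tag{10}$$

This also holds at $\theta_t=0$, with $\mu_t=0$. In the other direction, (5) and Hadamard's inequality give, for $\theta>0$,

$$\mathcal L_t(\theta)\le\frac{B^2}\theta+\log\det\frac{\Sigma_t(\theta)}\epsilon\le\frac{B^2}{\theta}+t\log\Big(1+\frac{2\theta}\epsilon\Big).\tag{11}$$

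**Proof of Lemma 3.4.** Call $t$ *good* if $\theta_t\ge\epsilon$ or $\|\mu_t\|\ge a/4$. At a good time $\theta_t>0$. If $\theta_t\ge\epsilon$, then $\lambda_t\le2$ and $G_t\ge1/3$. Otherwise $\lambda_t\le2\epsilon/\theta_t\le32\epsilon G_t/a^2$ by (7). With (8), good times therefore satisfy

$$\lambda_t\le CG_t,\qquad\lambda_t\le C\sqrt t,\tag{12}$$

where $C$ is uniform in $\epsilon\le1$.

Let $m_t=\#\{i\le t:f(x_i)\le-a/2\}$, so that $m_t\ge1$. By (10),

$$\mathcal L_t(\theta_t)\ge m_ta^2/(32\epsilon)\quad\text{if $t$ is not good}.\tag{13}$$

Suppose that $\lambda_i\le C\sqrt t$ and $\omega_i\le C\sqrt{\log t}$ for $T_0\le i<t$. By Lemma B.1(c), $f(x_{i+1})>-a/2$ forces $s_i(x_{i+1})\ge c/\sqrt{\log t}$. Lemma B.2(b) then gives

$$t-m_t\le T_0+C\sqrt t\,\log^{p/2}t.\tag{14}$$

*The case $\vartheta>0$.* The floor and (9) supply the hypotheses of (14), so $m_t\ge t/2$ for large $t$. By (11),

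$$\mathcal L_t(\vartheta)\le B^2/\vartheta+\log\det(I+\vartheta K_t/\epsilon)+t\eta_t\vartheta/\epsilon .$$

This is $o(t)$ by (6), Lemma B.2(b) and $\eta_t\to0$. By (13), all large $t$ are good. After enlarging $C$, (12) holds for all $t$.

*The case $\vartheta=0$.* We show by induction that every $t$ is good if $\epsilon_0\le1/4$ is small enough. Assume that all earlier times are good. If $t\ge\epsilon^{-1/2}$, then (9) and (12) supply the hypotheses of (14), with constants independent of $\epsilon$. So $m_t\ge t/2$ when $\epsilon_0$ is small. If $t<\epsilon^{-1/2}$, we use $m_t\ge1$. In both cases $m_t\ge\sqrt\epsilon\,t$. If $t$ were not good, (13) and (11) with $\theta=1$ would give

$$a^2/(32\sqrt\epsilon)\le B^2+\log(1+2/\epsilon).$$

This is false for small $\epsilon_0$. So (12) again holds for all $t$.

It remains to compare the quantities in the lemma. We have $G_t\le C\lambda_t$. Indeed, equality in (7) gives $G_t\le B^2/\theta_t\le B^2\lambda_t/\epsilon$. On the floor, $\lambda_t\ge c\sqrt t$ and $G_t\le2t/\lambda_t$.

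With (8) and (12), we get $\lambda_t\asymp D_t(\lambda_t)+t\eta_t/\lambda_t$. Solving for $\lambda_t$ gives $\lambda_t\asymp D_t(\lambda_t)+\sqrt{t\eta_t}$. Finally, (9) gives $\theta_t\le C$ and $\lambda_t\asymp1/\theta_t$. ∎

## Appendix C. Instantaneous Regret Bound Proof

For $\zeta\le0$, the standard bounds on the Mills ratio give

$$\max\{|\zeta|,2\phi(0)\}\le\phi(\zeta)/\Phi(\zeta)\le1+|\zeta|.$$

Together with Lemma B.1, they imply

$$2\phi(0)\sqrt{\theta_t}\le b_t\le\sqrt{\theta_t}+B+\omega_t,\qquad \mu_t(x_{t+1})-f_t^+\le b_ts_t(x_{t+1}),\qquad EI_t(x_{t+1})\le w_t.\tag{15}$$

**Proof of Lemma 3.5.** Write $x=x_{t+1}$ and drop the index $t$. In this proof, subscripts on $x$ denote coordinates. We have

$$EI(x)/\Phi(\zeta)\le f^+-\mu(x)+w.$$

For $z(x)\le0$, this is an equality. For $z(x)>0$, it follows from $\Phi(\zeta)=1/2$ and $EI(x)\le f^+-\mu(x)+\phi(0)\sigma(x)$. On the other hand, Lemma B.1(a) gives $EI(y)/\Phi(\zeta)\ge f^+-\mu(y)+bs(y)$. Since $EI(y)\le EI(x)$,

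$$b\,s(y)\le\mu(y)-\mu(x)+w\qquad\text{for all }y\in\mathcal X.\tag{16}$$

Fix a coordinate $i$. Let $h=\min\{\sqrt w,x_i,1-x_i\}$, and let $y^\pm$ be obtained from $x$ by adding $\pm h$ to that coordinate. Put $q^\pm=\mu(y^\pm)-\mu(x)+w$.

By (16), $q^\pm\ge bs(y^\pm)\ge0$. Since $\|\mu\|_{C^2}\le CB$, we also have $q^++q^-\le2w+Ch^2\le Cw$. Therefore

$$|f(y^+)-f(y^-)|\le|q^+-q^-|+B\big(s(y^+)+s(y^-)\big)\le C(1+1/b)w .$$

Taylor's theorem now gives $h|\partial_if(x)|\le C\sqrt{wW}$. For each $i$, one of the following therefore holds:

- (α) $|\partial_if(x)|\le C\sqrt W$;
- (β) $h=\min\{x_i,1-x_i\}\le\sqrt W$ and $h|\partial_if(x)|\le CW$.

Either way, $|F_i(x)|\le C\sqrt W$. The first claim follows from (2).

The set $Z$ contains all minimizers and maximizers of $f$, and $f$ is not constant. Let $2\Delta$ be the gap between the two smallest values of $f$ on $Z$. Since $r_{t+1}\le2B$, we may assume that $W$ is below a small constant.

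Let $\bar x\in Z$ be nearest to $x$. If $\partial_if(\bar x)\ne0$, then $\bar x_i\in\{0,1\}$ and (α) is impossible. So (β) gives $|x_i-\bar x_i|\le CW$. Expanding $f$ at $\bar x$ yields $|f(x)-f(\bar x)|\le CW$.

By (5) and (15), $f(x)\le f^++(b+B)s(x)\le f^++CW$. If $f^+\le f^*+\Delta$, then $f(\bar x)<f^*+2\Delta$. Hence $f(\bar x)=f^*$ and $r_{t+1}\le CW$. ∎

## Appendix D. Cumulative Regret Bound Proof

Let $e_t=f(x_{t+1})-\mu_t(x_{t+1})$. For a fixed ridge, the sum of the $e_t^2$ is bounded by telescoping. Our ridge changes at every step, so we need a maximal inequality. Its proof uses the dyadic splitting of Rademacher and Menshov, as in the theory of triangular truncation [6].

**Lemma D.1.** Under Assumptions 3.1 and 3.3, with a fixed length scale, $\sum_{t=T_0}^{T-1}e_t^2\le C\Lambda\log\Lambda$.

*Proof.* Freeze the samples and regard $\lambda$ as a variable. For $0\le t<T$, put

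$$e_t(\lambda)=\langle k_{x_{t+1}},V_t^{-1}f\rangle,\qquad d_t=\sqrt{\lambda+s_t^2(x_{t+1})},\qquad u_t=V_t^{-1}k_{x_{t+1}}/d_t .$$

The Sherman–Morrison formula gives $I-V_t^{-1}=\sum_{j<t}u_j\otimes u_j$. So the Gram matrix $\Gamma=(\langle u_t,u_j\rangle)$ has norm at most $1$ and trace $D=D_T(\lambda)$. Moreover, $\sum_t\langle f,u_t\rangle^2\le B^2$. Since $\lambda\,\partial_\lambda V_t^{-1}=V_t^{-1}(I-V_t^{-1})$,

$$e_t(\lambda)=d_t\langle f,u_t\rangle,\qquad\lambda e_t'(\lambda)=d_t\sum_{j<t}\Gamma_{tj}\langle f,u_j\rangle .$$

We bound the strictly lower triangular part of $\Gamma$. Group the indices $t$ by the integer part of $\sum_{j\le t}\Gamma_{jj}$. This gives at most $D+1$ consecutive blocks, each of trace at most $2$. Each diagonal block has Frobenius norm at most $2$, so the entries within blocks contribute at most $2$ to the operator norm.

Next, bisect the list of blocks repeatedly. The remaining entries split into at most $\lceil\log_2(D+1)\rceil$ matrices. Each consists of submatrices of $\Gamma$ with disjoint rows and disjoint columns, and so has norm at most $1$. The triangular part thus has norm at most $3+\log_2(D+1)$.

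By Lemma 3.4, all $\lambda_t$ are at least some $\lambda_->0$. For $\lambda\ge\lambda_-$,

$$D_T(\lambda)\le\max\{1,\lambda_T/\lambda\}\,D_T(\lambda_T)\le C\Lambda^2.$$

Hence $\sum_te_t(\lambda)^2\le C\lambda$ and $\sum_t(\lambda e_t'(\lambda))^2\le C\lambda\log^2\Lambda$. On an interval $[L,2L]$ with $L\ge\lambda_-$, the Cauchy–Schwarz inequality gives

$$\sum_t\sup_{[L,2L]}e_t(\lambda)^2\le\sum_t\int_L^{2L}\Big(\frac{e_t(\lambda)^2}L+2|e_t(\lambda)e_t'(\lambda)|\Big)d\lambda\le CL\log\Lambda .$$

Summing over dyadic intervals that cover $[\lambda_-,\Lambda]$ finishes the proof. ∎

Write $\bar k=k_{l_-}$ and $\bar H=H_{l_-}$.

**Lemma D.2.** Let $Z$ be finite, and let $2<\alpha<\gamma<\nu$ with $\gamma\notin\mathbb N$. For each $\delta\in(0,1]$, there is a subspace $U\subset\bar H$ of dimension $N\le C\delta^{-d/\gamma}$ such that

$$\pi(x):=\operatorname{dist}(\bar k_x,U)\le\delta\operatorname{dist}(x,Z)^\alpha\quad\text{on }\mathcal X.$$

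*Proof.* For a finite set $Y\subset\mathcal X$, let $U$ be spanned by the representers of all derivatives of order less than $\gamma$ at the points of $Y$. Taylor's theorem, applied to unit vectors orthogonal to $U$, gives $\pi(x)\le C\operatorname{dist}(x,Y)^\gamma$.

For $r=2^{-j}\sqrt d$ with $j\ge0$, put $h_r=(c\delta r^\alpha)^{1/\gamma}$. Let $Y$ consist of $Z$ and, whenever $h_r<r$, an $h_r$-net of $\{x:\operatorname{dist}(x,Z)\le r\}$. Then

$$|Y|\le|Z|+C\delta^{-d/\gamma}\sum_rr^{d(1-\alpha/\gamma)}\le C\delta^{-d/\gamma}.$$

If $r/2<\operatorname{dist}(x,Z)\le r$, then $\operatorname{dist}(x,Y)\le h_r$. A small enough $c$ gives the claim. ∎

**Proof of Lemma 3.6.** Let $\bar s_t$ be the value of $s_t(x_{t+1})$ computed with kernel $\bar k$ and ridge $\Lambda$. Let $\bar D$ be the value of $D_T(\Lambda)$ computed with $\bar k$. By (3) and (4), $s_t(x_{t+1})\le C\bar s_t$. Applying Lemma 3.4 and (3) at the time of the largest ridge gives

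$$\Lambda\le C(1+\bar D+E).\tag{17}$$

*Step 1: splitting the steps.* Let $\iota_t=f_t^+-f_{t+1}^+$. These improvements sum to at most $2B$, a fact also used in [2, 13]. We have $(f_t^+-\mu_t(x_{t+1}))_+\le\iota_t+|e_t|$. By (15), $1/b_t\le C\sqrt\Lambda$ and $b_t\le C\Omega$. Thus

$$W_t\le C(\sqrt\Lambda+\Omega)\bar s_t+C\Lambda(\iota_t+|e_t|).$$

In case (i), put $v_t=\Lambda(\iota_t+|e_t|)$ and use Lemma D.1. In case (ii), put $v_t=\Lambda\iota_t$ and use $|e_t|\le C\bar s_t$. In both cases,

$$W_t\le C(A\bar s_t+v_t),\qquad\sum_tv_t^2\le C\Lambda^3\log\Lambda,\qquad A\ge\sqrt\Lambda.\tag{18}$$

Let $\mathcal I$ be the set of $t\in[T_0,T)$ with $v_t\le A\bar s_t$.

Since $\rho>d/(2\nu)$, we can choose $\alpha$ and $\gamma$ in Lemma D.2 with $\alpha d/(4\gamma)\le\rho$. Apply that lemma with $\delta=cA^{-\alpha/2}$, so that $N\le CA^{2\rho}$. For small $c$, Lemma 3.5 gives

$$\pi(x_{t+1})^2\le\tfrac14\bar s_t^{\,\alpha}\quad(t\in\mathcal I),\qquad\pi(x_{t+1})^2\le C\Lambda^{-\alpha/2}v_t^2\quad(t\notin\mathcal I).\tag{19}$$

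The second bound uses $\operatorname{dist}(x,Z)^{2\alpha}\le C\operatorname{dist}(x,Z)^4$.

*Step 2: summing the uncertainties.* Let $J\subset\mathcal I$, and let $K_J$ be the $\bar k$-matrix of $(x_{t+1})_{t\in J}$. As in [11], projection onto $U$ splits $K_J$ into two positive semidefinite matrices. One has rank at most $N$ and trace at most $|J|$. The other has trace $\sum_J\pi(x_{t+1})^2$. Deleting samples increases the posterior variance, so (6) gives

$$\frac1{2\Lambda}\sum_J\bar s_t^2\le\log\det\Big(I+\frac{K_J}\Lambda\Big)\le N\log\Big(1+\frac{|J|}{N\Lambda}\Big)+\frac1\Lambda\sum_J\pi(x_{t+1})^2 .$$

By (19), the last term is at most half of the left side. Hence

$$\sum_J\bar s_t^2\le4N\Lambda\log\Big(1+\frac{|J|}{N\Lambda}\Big).\tag{20}$$

Take $J=\{t\in\mathcal I:\bar s_t>u\}$ with $0<u\le1$. Then $y=|J|/(N\Lambda)$ satisfies $u^2y\le4\log(1+y)$, so $|J|\le CN\Lambda u^{-2}\log(e/u)$. As $\alpha>2$, integration in $u$ gives

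$$\sum_{\mathcal I}\bar s_t^{\,\alpha}\le CN\Lambda.\tag{21}$$

*Step 3: bounding the ridge.* Apply the same splitting to all $T$ samples. Weyl's inequality, together with (18), (19) and (21), gives

$$\bar D\le N+\frac1\Lambda\sum_{i\le T}\pi(x_i)^2\le C\big(T_0+A^{2\rho}+\Lambda^{2-\alpha/2}\log\Lambda\big).$$

We have $A^{2\rho}\le C(\Lambda^{\rho'}+\Omega^{2\rho})$, with $\rho'=\rho$ in case (i) and $\rho'=2\rho$ in case (ii). Both $\rho'$ and $2-\alpha/2$ are less than $1$. Substituting into (17) and absorbing the sublinear terms gives $\Lambda\le C(\Omega^{2\rho}+E)$.

The bound on $\sum W_t^2$ follows from (18) and from (20) with $J=\mathcal I$. ∎

**Proof of Theorem 3.7.** By Lemma 3.4, $\Omega\le C\sqrt{\log T}$. By Assumption 3.3, $E=o(\log T)$. Lemma 3.6 gives $\Lambda=o(\log T)$, and so $\theta_t\log t\to\infty$. It also gives

$$\sum_{t=T_0}^{T-1}W_t^2\le C\log^5T.\tag{22}$$

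If $\eta_t\equiv0$, then $\Lambda\le C\log^\rho T$ and $A\le C\sqrt{\log T}$. The right side of (22) then improves to $C\log^{2+2\rho}T$.

Suppose that $f_t^+>f^*+\Delta$ for all $t<T$. Apply Lemma B.1(a) at $x^*$ with $\zeta=-B/\sqrt{\theta_t}$. By (5) and (15),

$$W_t\ge EI_t(x^*)\ge\Delta\,\Phi(\zeta)+\sigma_t(x^*)\tau(\zeta)\ge\Delta\,\Phi(-C\sqrt\Lambda)=T^{-o(1)}$$

for all $T_0\le t<T$. This contradicts (22) for large $T$.

Thus $f_t^+\le f^*+\Delta$ from some time on. By Lemma 3.5 and the Cauchy–Schwarz inequality, $R_T\le C+C(T\sum_tW_t^2)^{1/2}$. Both rates follow. ∎

## Appendix E. Proof of Nugget Effect

**Proof of Theorem 4.1.** We first show that $\lambda_t\le C\lambda_T$ for $t\le T$. If $\lambda_t\ge\lambda_T$, then Lemma 3.4 gives

$$\lambda_t\le C\big(D_t(\lambda_t)+\sqrt{t\eta_t}\big)\le C\big(D_T(\lambda_T)+\sqrt{T\eta_T}\big)\le C\lambda_T.$$

For large $T$, (15) and (22) provide $t\in[T/2,T)$ with $\max_{\mathcal X}EI_t\le T^{-2/5}$. If $s_t(y)\ge T^{-1/5}$, then $\tau(z_t(y))\le T^{-1/6}$. Since $\tau(-v)\ge\phi(v+2)$ for $v\ge0$, this forces $z_t(y)\le-c\sqrt{\log T}$. As $\mu_t-f_t^+\le2B$ and $\lambda_t\ge c$, we obtain

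$$s_t(y)\le u:=C\sqrt{\lambda_t/\log T}\quad\text{for all }y\in\mathcal X.$$

Here $u\to0$ by Theorem 3.7.

Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(0)=1$. For small $h$, choose $n\ge ch^{-d}$ disjoint balls of radius $h$ in $\mathcal X$, with centers $y_j$. Put $\varphi_j=h^\nu\varphi((\cdot-y_j)/h)$.

For $g=\sum_jq_j\varphi_j$, the squared Sobolev norm of integer order $m$ is at most $Ch^{2\nu+d-2m}|q|^2$. Interpolation between integer orders gives $\|g\|_H^2\le C_1|q|^2$.

Choose $h^{2\nu}=(C_1+1)u^2$. Applying (4) to $\varphi_j$ at $y_j$ gives $\sum_{i\le t}\varphi_j(x_i)^2\ge\lambda_t$. The supports are disjoint, so

$$\langle g,S_tg\rangle\ge\lambda_t|q|^2\ge\lambda_t\|g\|_H^2/C_1 .$$

Thus $S_t$ has $n$ eigenvalues of size at least $\lambda_t/C_1$, and $D_t(\lambda_t)\ge cn$. By Lemma 3.4,

$$\lambda_t\ge c(\log T/\lambda_t)^{d/(2\nu)}.$$

Hence $\lambda_T\ge c\lambda_t\ge c\log^\kappa T$. With Lemma 3.4, this proves the lower bound.

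The lower bound implies $\Omega^2\le C\log^{1-\kappa}T$. Lemma 3.6 then gives

$$\Lambda\le C\big(\log^{(1-\kappa)\rho}T+\sqrt{T\eta_T}\big).$$

Finally, $(1-\kappa)\rho\downarrow\kappa$ as $\rho\downarrow d/(2\nu)$. ∎

**Proof of Theorem 4.2.** Let $x_0$ be the center of the cube, let $y$ be a vertex, and let $m_0=k(x_0,y)=\min_{\mathcal X}k_{x_0}\in(0,1)$. Fix $\delta\in(0,m_0/2)$ with $5\delta+2\sqrt{6\delta}<1-m_0$. For a large $M$, consider the open ball

$$\mathcal O=\{f\in H:\|f+Mk_{x_0}\|<\delta M\}.$$

Every $f\in\mathcal O$ has norm at most $B=2M$ and satisfies $f\le-a$ everywhere, with $a=Mm_0/2$.

*Step 1: for large $M$ and every $f\in\mathcal O$, we have $\theta_t>0$, $\lambda_t=O(\sqrt t)$ and $\limsup_t\omega_t\le\delta M$.*

The first two claims are immediate if $\epsilon=0$ or $\vartheta>0$. Otherwise, in the notation of Appendix B, $m_t=t$. If some $t$ were not good, (13) and (11) with $\theta=B^2$ would give

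$$a^2/(32\epsilon)\le1+\log(1+2B^2/\epsilon).$$

This is false for large $M$. So every $t$ is good, and (12) applies.

Off the floor, (7) and (8) give $t\eta_t\theta_t^2\le B^2(\eta_t\theta_t+\epsilon)$. Hence, for large $t$,

$$\theta_t\le\frac\vartheta{\sqrt t}+\frac{B^2}t+B\sqrt{\frac\epsilon{t\eta_t}} .$$

Also, $\omega_t^2\le\theta_t\log(1+t/\eta_t)$. In case 2, it follows that $\omega_t\to0$. In case 1, it follows that $\limsup\omega_t^2\le C_2M$, with $C_2$ independent of $M$. It suffices to take $M\ge C_2/\delta^2$.

*Step 2: for $f\in\mathcal O$, the samples are not dense.*

Suppose that they are. Then $f_t^+\to f^*\le-(1-\delta)M$. By Lemmas B.1(c) and B.2(b), all but $O(\sqrt t)$ of the first $t$ samples satisfy $f(x_i)\le-(1-2\delta)M$.

These samples have $k(x_i,x_0)\ge1-3\delta$, so $\|k_{x_i}-k_{x_0}\|\le\sqrt{6\delta}$. By Lemma B.2(a), $s_t(x_0)\le\sqrt{6\delta}+o(1)$. Therefore

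$$\beta_t=\|V_t^{-1/2}f\|\le Ms_t(x_0)+\delta M\le M\big(\sqrt{6\delta}+\delta+o(1)\big).$$

Lemma B.1(c) now gives

$$\limsup_tf(x_t)\le M\big(-1+4\delta+2\sqrt{6\delta}\big)<-M(m_0+\delta)\le f(y).$$

So some neighborhood of $y$ contains only finitely many samples, which contradicts density.

*Step 3: hiding a minimum.*

As in [2], we alter the objective where it is never sampled. Enumerate the balls in the interior of $\mathcal X$ with rational center and radius. Let $\varphi_j\ge0$ be smooth and positive exactly on the $j$th open ball.

By Step 2, the run on any $f\in\mathcal O$ avoids some ball $j$. The run on $f-n\varphi_j$ sees the same data and is therefore identical. For a large integer $n$, we get $f-n\varphi_j\in\mathcal F$. Thus

$$\mathcal O\subset\bigcup_{j,n}(\mathcal F+n\varphi_j).$$

By Baire's theorem, $\mathcal F$ is not meagre.

Finally, Lemma A.1 with $P=1$ provides a smooth Morse function $g\in\mathcal O$. Let its run avoid ball $j$. Apply Lemma A.1 again with $P=\varphi_j$ and with $\psi$ close to a large negative constant. This gives a smooth Morse function $g+\varphi_j\psi\in\mathcal F$. ∎

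**Proof of Theorem 4.4.** Here $\lambda_t\equiv\eta$ and $\theta_t=\max\{\vartheta/\sqrt t,\,Q_t/t\}$, with $Q_t=\mathbf f_t^T(K_t+\eta I)^{-1}\mathbf f_t$.

Let $x_0$ denote an interior point of the initial design, and let $g=-k_{x_0}$. Direct differentiation shows that $g$ is Morse. Moreover, $g(x)+1\ge c_0|x-x_0|^2$ on $\mathcal X$ for some $c_0>0$. Choose $R$ so that the ball of radius $2R$ about $x_0$ lies in $\mathcal X$, and let $\delta=\min\{1,c_0R^2/5\}$.

First run the algorithm on $g$. Then $\omega_t\to0$, and $s_t(x_{t+1})\to0$ by Lemma B.2(b). Lemma B.1(c) gives $x_t\to x_0$, and Lemma B.2(a) gives $s_t(x_0)\to0$. Fix $n\ge T_0$ such that

$$s_n(x_0)\le\delta,\qquad\max\{\vartheta/\sqrt t,\,4/t\}\log(1+t/\eta)\le\delta^2\quad\text{for all }t\ge n.$$

Choose $y\notin\{x_1,\dots,x_n\}$ with $R<|y-x_0|<2R$, and define

$$P(x)=k(x,x_0)\Big(\frac{|x-x_0|}{|y-x_0|}\Big)^{2m}\prod_{i\le n}|x-x_i|^4 .$$

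The value $P(y)>0$ does not depend on the integer $m$. By Lemma A.1, we can choose an affine $\psi$, uniformly within $1/P(y)$ of $-3/P(y)$, such that $f=g+h$ is Morse, where $h=P\psi$. Then $f\in H$ and $f(y)\le-2$.

Let $p$ be as in Lemma B.2. For any $\delta'>0$, a large enough $m$ ensures

$$|h(x)|\le\delta'|x-x_0|^{p+1}\quad\text{for }|x-x_0|\le R.$$

For small $\delta'$, we have $f\ge-1$ on this ball. Since $h$ vanishes at $x_1,\dots,x_n$, the run on $f$ has the same first $n$ samples as the run on $g$. We claim that the run on $f$ satisfies

$$c_0|x_{t+1}-x_0|^2\le5\delta\,s_t(x_{t+1})\quad\text{for all }t\ge n.\tag{23}$$

Assume (23) at all times in $[n,t)$. The corresponding samples lie within distance $R$ of $x_0$, so $f_t^+=-1$. By Lemma B.2(b),

$$\chi^2:=\frac1\eta\sum_{i\le t}h(x_i)^2\le C\delta'^2\sum_{n\le i<t}s_i(x_{i+1})^{p+1}\le C\delta'^2 .$$

The constant is independent of $t$ and $h$. We may therefore fix $\delta'$ in advance so that $\chi\le\delta$. Then $Q_t\le(1+\chi)^2\le4$, and so $\omega_t\le\delta$.

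The contribution of $h$ to $\mu_t(x)$ is $\eta^{-1}\sum_ih(x_i)\,(V_t^{-1}k_x)(x_i)$. By the Cauchy–Schwarz inequality, its absolute value is at most $\chi s_t(x)$. Also, $\|V_t^{-1/2}g\|=s_t(x_0)\le\delta$. Hence $|\mu_t-g|\le2\delta s_t$ everywhere.

Lemma B.1(b), applied at $x_0$, gives $\mu_t(x_{t+1})+1\le3\delta s_t(x_{t+1})$. So $g(x_{t+1})+1\le5\delta s_t(x_{t+1})$, which proves (23).

Every sample therefore has $f(x_t)\ge-1$, while $f^*\le-2$. ∎
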